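# Test-Time Risk Adaptation Bounds with a Single Bellman Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) agent that meets a new safety requirement at deployment must often make do with policies it has already learned. TRAM (Test-time Risk Adaptation with a Mixture of agents) combines such policies by penalizing each one's action values with its risk. Its main theorem bounds the resulting sub-optimality by a reward mismatch plus a risk term. The known proofs use the monotonicity of a Bellman operator and need the penalties to be nonnegative, or shifted to be so. We give a shorter proof that needs neither. Subtracting two Bellman equations yields one scalar inequality, and the theorem follows with no auxiliary lemmas. The bound holds against every policy, and it holds in absolute value against the risk-aware optimum. We also show that the absolute value cannot be kept under a literal reading of the optimization problem in the original appendix.

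## 1 Introduction

RL policies are often trained before the risks they will face are known. A delivery robot, for example, may learn several routes and only later be told to stay out of a corridor. TRAM [1] handles this without retraining. It evaluates each source agent under the target reward, subtracts $c$ times the agent's risk, and takes the action with the best score.

The main theorem of [1], its Theorem 4.1, concerns a risk factor that is $L$-Lipschitz and bounded by $K$. It compares the risk-adjusted values $\tilde Q_{\mathrm T}$ of the TRAM policy $\pi_{\mathrm T}$ and the optimal risk-aware policy $\pi_{\mathrm T}^*$:

$$\left|\tilde Q_{\mathrm T}^{\pi_{\mathrm T}^*}(s,a)-\tilde Q_{\mathrm T}^{\pi_{\mathrm T}}(s,a)\right|\le\min_i\left(\frac{2}{1-\gamma}\|r_{\mathrm T}-r_i\|_\infty+(4L+K)c\right).\tag{1}$$

**Why Existing Proofs Take a Detour.** They compare the *risk-adjusted* values of the sources with the *unadjusted* value of $\pi_{\mathrm T}$. This makes the sign of the penalties matter, and it leaves the risk of $\pi_{\mathrm T}$ to be restored afterwards.

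**Our Proposal: Adjust Both Sides.** Let $\Delta$ be the largest amount by which the adjusted value of any source exceeds the adjusted value of $\pi_{\mathrm T}$. One Bellman step gives

$$\Delta\le(1-\gamma)\,2Lc+\gamma\Delta,$$

so $\Delta\le2Lc$. A one-line comparison of the source and target rewards then finishes the proof.

This paper makes two contributions.

1. **A Simpler Proof:** We prove (1) from the Bellman equation, using no policy improvement theorem, operator iteration or normalization of the penalties. The whole proof is Steps 1–3 of Appendix A.
2. **The Scope of the Absolute Value:** The optimum in (1) can also be defined by a program over occupancy measures. We prove (1) for that optimum too, under two conventions, and show that neither convention can be dropped.

## 2 Related Works

The bound (1) extends the transfer bound of Barreto et al. [3], which rests on generalized policy improvement (GPI). The standard proof of GPI shows that a Bellman operator increases the upper envelope of the source values, iterates the operator by monotonicity, and passes to the limit [3, 4]. Gimelfarb et al. [5] developed a risk-aware form of GPI, and Zhang et al. [6] studied risk factors defined on occupancy measures.

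The proof in [1] adapts the GPI argument and takes eight lemmas and a proposition. The closest work, and the simplest earlier proof we know, is the 2026 revision [2]. As outlined in its Section 4.1, it shifts the scores by the smallest source penalty, applies Bellman monotonicity, compares rewards, and then adds back the risks. Its bound is one-sided and is stated against the risk-neutral optimum, although that argument also extends to other comparators. The removal of $K$ and the localized reward term below are due to [2].

Table 1: Ingredients of the three proofs (✓ = used). The row for [2] follows its Section 4.1.

| Proof | Sign condition or shift of the penalties | Monotone-operator argument | Passes through the unadjusted value of $\pi_{\mathrm T}$ |
|---|:-:|:-:|:-:|
| Original [1] | ✓ | ✓ | ✓ |
| Revision [2] | ✓ | ✓ | ✓ |
| This paper | ✗ | ✗ | ✗ |

Our tools are classical. Bounding a maximal gap in terms of $\gamma$ times itself is a standard device [7], which [1, 3] use to compare two tasks. Absorbing a constant into the reward is the simplest case of reward shaping [8]. The reward comparison in our Step 2 is also standard and appears in [2]. Our contribution is the choice of the gap $\Delta$, which replaces all three ingredients in Table 1.

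## 3 Problem Formulation

### 3.1 Preliminaries

**Markov Decision Process.** All tasks share finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $p$, a discount $\gamma\in[0,1)$ and an initial distribution $\mu_0$. Policies are stationary and may be randomized. For an expected reward $r$, the **action-value function**

$$Q^\pi(s,a)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\ \Big|\ S_0=s,\ A_0=a\Big]$$

satisfies the Bellman equation

$$Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a),\ a'\sim\pi(\cdot|s')}\big[Q^\pi(s',a')\big].\tag{2}$$

**Risk Factors.** The **occupancy measure** of $\pi$ is the probability distribution

$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(S_t=s,\ A_t=a),\qquad S_0\sim\mu_0.$$

A risk factor $\rho_{\mathrm T}$ assigns to each policy the number $\rho^\pi=\rho_{\mathrm T}(d^\pi)$. As in [1], the Lipschitz constant $L$ refers to the $\ell_1$ norm. Two probability distributions are at distance at most $2$, so

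$$|\rho^\pi-\rho^{\pi'}|\le2L\qquad\text{for all }\pi,\pi'.\tag{3}$$

### 3.2 Test-Time Adaptation Problem

There are source rewards $r_1,\dots,r_n$ and a target reward $r_{\mathrm T}$. A subscript on $Q$ names the reward used. Each source agent $\pi_i^*$ is risk-neutral optimal for its own task, meaning that $Q_i^\pi\le Q_i^{\pi_i^*}$ for every $\pi$. Given $c\ge0$, the **risk-adjusted value** and the **TRAM policy** are

$$\tilde Q_{\mathrm T}^\pi=Q_{\mathrm T}^\pi-c\rho^\pi,\qquad \pi_{\mathrm T}(s)\in\arg\max_b\max_j\tilde Q_{\mathrm T}^{\pi_j^*}(s,b),\tag{4}$$

with ties broken arbitrarily.

**Risk-Aware Optimality.** An optimal risk-aware policy $\pi_{\mathrm T}^*$ at $(s,a)$ is one that maximizes the quantity compared in (1), namely $\tilde Q_{\mathrm T}^\pi(s,a)$. The appendix of [1] instead obtains $\pi_{\mathrm T}^*$ from an occupancy program. Section 4.2 treats that definition.

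## 4 Proposed Approach: Comparing Risk-Adjusted Values

Paying $c\rho^\pi$ once costs the same as paying $(1-\gamma)c\rho^\pi$ at every step. Hence $\tilde Q_{\mathrm T}^\pi$ has a Bellman equation of its own. When we subtract two such equations, the target rewards cancel and only a *difference* of risks remains. By (3), that difference is bounded whatever the signs of the risks.

### 4.1 Theoretical Insights

**Theorem 4.1.** *Let $\rho_{\mathrm T}$ be $L$-Lipschitz, and put*

$$B=\min_i\left(\frac{2}{1-\gamma}\|r_{\mathrm T}-r_i\|_\infty+4Lc\right).$$

*For every policy $\pi$ and every pair $(s,a)$,*

$$\tilde Q_{\mathrm T}^{\pi}(s,a)-\tilde Q_{\mathrm T}^{\pi_{\mathrm T}}(s,a)\le B.\tag{5}$$

*If $\pi_{\mathrm T}^*$ is an optimal risk-aware policy at $(s,a)$, then*

$$\left|\tilde Q_{\mathrm T}^{\pi_{\mathrm T}^*}(s,a)-\tilde Q_{\mathrm T}^{\pi_{\mathrm T}}(s,a)\right|\le B.\tag{6}$$

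*In particular, (1) holds whenever $|\rho_{\mathrm T}|\le K$.*

*Proof.* The complete argument is in Appendix A. □

**Implication:** The inequality derived in the appendix of [1], its Theorem C.1, is the one-sided form of (1). Since (5) holds for every policy, it gives that inequality however the risk-aware optimum is defined.

### 4.2 The Optimum of the Occupancy Program

One may instead maximize the expected return from $\mu_0$ minus the risk penalty:

$$\begin{aligned}\max_{d\ge0}\quad&\frac{\langle d,r_{\mathrm T}\rangle}{1-\gamma}-c\,\rho_{\mathrm T}(d)\\ \text{s.t.}\quad&\sum_a d(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}p(s|s',a')\,d(s',a')\quad\forall s.\end{aligned}\tag{7}$$

A solution $d$ determines a policy with occupancy $d$ through $\pi(a|s)\propto d(s,a)$, but only at *visited* states, where $\sum_a d(s,a)>0$. At the other states we let it follow a risk-neutral optimal policy of the target task.

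**Proposition 4.2.** *Let $\rho_{\mathrm T}$ be $L$-Lipschitz on the feasible set of (7), and let $\pi_{\mathrm T}^*$ be obtained from a solution in this way. Then (6) holds at every pair $(s,a)$.*

*Proof.* Given (5), only the reverse inequality is needed. Appendix B supplies it. □

**Two conventions.** Equation (15) of [1] prints this objective without the factor $1/(1-\gamma)$, although Equations (40)–(41) there treat the reward term as a return. It also leaves the policy unspecified at unvisited states. If either the factor or the rule for unvisited states is omitted, (5) remains true but the two-sided bound (1) is false. Appendix C gives the counterexamples.

### 4.3 Successor Features (SFs)

With SFs, every task has a reward $\phi(s,a,s')^\top\mathbf w$, where the feature map $\phi$ is shared and the weight vector $\mathbf w$ depends on the task. Corollary 4.2 of [1] follows at once.

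**Corollary 4.3.** *If, in addition to the hypothesis of Theorem 4.1, $\|\phi(s,a,s')\|_2\le\phi_{\max}$ everywhere, then for every $\pi$ and $(s,a)$,*

$$\tilde Q_{\mathrm T}^{\pi}(s,a)-\tilde Q_{\mathrm T}^{\pi_{\mathrm T}}(s,a)\le\min_i\left(\frac{2\phi_{\max}}{1-\gamma}\|\mathbf w_{\mathrm T}-\mathbf w_i\|_2+4Lc\right).$$

*Proof.* This is also shown in Appendix A. □

## 5 Conclusions

The TRAM guarantee is the sum of two comparisons of risk-adjusted values. No source beats the TRAM policy by more than $2Lc$, and no policy beats a source by more than $2Lc$ plus the reward mismatch term. The first takes one Bellman step, and the second follows from the optimality of the source. Both use the fact that TRAM assigns a single risk to each policy. Penalties recomputed from the current state define a different rule, which we have not analyzed.

## References

[1] Anonymous. Test-time risk adaptation with mixture of agents. Submitted to NeurIPS, 2025.

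[2] Chehade, M., A. S. Bedi, S. Chakraborty, A. Zhang, H. Zhu. TRAM: Test-time risk adaptation with mixture of agents. arXiv:2408.08812, NeurIPS 2026 version.

[3] Barreto, A., W. Dabney, R. Munos, et al. Successor features for transfer in reinforcement learning. *Advances in Neural Information Processing Systems*, 30, 2017.

[4] Thakoor, S., M. Rowland, D. Borsa, et al. Generalised policy improvement with geometric policy composition. arXiv:2206.08736, 2022.

[5] Gimelfarb, M., A. Barreto, S. Sanner, et al. Risk-aware transfer in reinforcement learning using successor features. *Advances in Neural Information Processing Systems*, 34:17298–17310, 2021.

[6] Zhang, J., A. S. Bedi, M. Wang, A. Koppel. Cautious reinforcement learning via distributional risk in the dual domain. *IEEE Journal on Selected Areas in Information Theory*, 2(2):611–626, 2021.

[7] Singh, S. P., R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

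[8] Ng, A. Y., D. Harada, S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning*, 1999.

# Appendix

## A Proof of the Theorem and its Corollary

*Proof of Theorem 4.1.*

**Step 1: The sources against TRAM.** Subtracting $c\rho^\pi$ from both sides of (2) gives, for every policy $\pi$,

$$\tilde Q_{\mathrm T}^\pi(s,a)=r_{\mathrm T}(s,a)-(1-\gamma)c\rho^\pi+\gamma\,\mathbb E\big[\tilde Q_{\mathrm T}^\pi(s',a')\big].\tag{8}$$

Let $\Delta=\sup_{j,s,a}\big(\tilde Q_{\mathrm T}^{\pi_j^*}(s,a)-\tilde Q_{\mathrm T}^{\pi_{\mathrm T}}(s,a)\big)$, which is finite. By the definitions of $\pi_{\mathrm T}$ and $\Delta$, for all $j,s',a'$,

$$\tilde Q_{\mathrm T}^{\pi_j^*}(s',a')\le\max_k\tilde Q_{\mathrm T}^{\pi_k^*}(s',\pi_{\mathrm T}(s'))\le\tilde Q_{\mathrm T}^{\pi_{\mathrm T}}(s',\pi_{\mathrm T}(s'))+\Delta.\tag{9}$$

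Subtract (8) for $\pi_{\mathrm T}$ from (8) for $\pi_j^*$. The rewards cancel and $s'$ has the same law in both, so (3) and (9) give

$$\Delta\le(1-\gamma)\,2Lc+\gamma\Delta,\qquad\text{that is,}\qquad\Delta\le2Lc.$$

**Step 2: Any policy against a source.** Replacing $r_{\mathrm T}$ by $r_i$ changes every discounted return by at most $\varepsilon_i=\|r_{\mathrm T}-r_i\|_\infty/(1-\gamma)$. Since $\pi_i^*$ is optimal for $r_i$,

$$Q_{\mathrm T}^\pi\le Q_i^\pi+\varepsilon_i\le Q_i^{\pi_i^*}+\varepsilon_i\le Q_{\mathrm T}^{\pi_i^*}+2\varepsilon_i.\tag{10}$$

**Step 3: Adding up.** By (10), (3) and Step 1, for every $i$,

$$\tilde Q_{\mathrm T}^\pi\le\tilde Q_{\mathrm T}^{\pi_i^*}+2\varepsilon_i+2Lc\le\tilde Q_{\mathrm T}^{\pi_{\mathrm T}}+2\varepsilon_i+4Lc.$$

This is (5). For $\pi=\pi_{\mathrm T}^*$, the left side of (5) is nonnegative by optimality, which gives (6). Since $Kc\ge0$, (1) follows. □

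*Proof of Corollary 4.3.* By Cauchy–Schwarz, $\|r_{\mathrm T}-r_i\|_\infty\le\phi_{\max}\|\mathbf w_{\mathrm T}-\mathbf w_i\|_2$. Substitute this into (5). □

**Remarks.** The same steps cover the following variants.

- **Localized mismatch.** In (10), the two errors $\varepsilon_i$ can be replaced by the expected discounted sums of $|r_{\mathrm T}-r_i|$ from $(s,a)$, along $\pi$ and along $\pi_i^*$ respectively. Also, (3) is used only for $\pi$, $\pi_{\mathrm T}$ and the sources. Taking $\pi$ to be risk-neutral optimal gives Theorem 4.1 of [2].
- **Infinite spaces.** The proof is unchanged for general measurable spaces, provided the rewards are bounded and (4) has a measurable selection.
- **Risk-aware sources.** Theorem C.1 of [1] mentions these, although its proof treats only risk-neutral sources. Step 1 holds for arbitrary sources. If $\pi_i^*$ maximizes $Q_i^\pi(s,a)-c\rho^\pi$, then (10) holds at $(s,a)$ directly for the adjusted values. Thus (5) holds there, even with $2Lc$ in place of $4Lc$.

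## B Proof of Proposition 4.2

Write $\sigma=\pi_{\mathrm T}^*$, and let $\pi^\circ$ be the risk-neutral optimal policy that $\sigma$ follows at unvisited states. Put $V^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q_{\mathrm T}^\pi(s,a)$ and $g=V^{\pi^\circ}-V^\sigma$. Let $d_s^\pi$ be the occupancy measure of $\pi$ started at $s$, so that $\langle d_s^\pi,r_{\mathrm T}\rangle=(1-\gamma)V^\pi(s)$.

**Step 1: Visited states.** If $s$ is visited, choose $t$ with $\theta=\gamma^t\,\mathbb P^\sigma(S_t=s)>0$. The Markov property gives $d^\sigma\ge\theta d_s^\sigma$, so

$$d=d^\sigma+\theta\,(d_s^{\pi^\circ}-d_s^\sigma)\ge0.$$

The two measures in parentheses have the same initial distribution, so $d$ also satisfies the equality constraints in (7). Optimality of $d^\sigma$ now gives

$$\theta g(s)\le c\big(\rho_{\mathrm T}(d)-\rho_{\mathrm T}(d^\sigma)\big)\le2Lc\,\theta.$$

Hence $g(s)\le2Lc$.

**Step 2: Unvisited states.** Here $\sigma$ and $\pi^\circ$ act alike, so $g(s)\le\gamma\max g$. If the maximum of $g$ is attained at such a state, it is at most $0$. In all cases, $\max g\le2Lc$.

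**Step 3: The reverse inequality.** At every pair $(s,a)$,

$$Q_{\mathrm T}^{\pi_{\mathrm T}}-Q_{\mathrm T}^\sigma\le Q_{\mathrm T}^{\pi^\circ}-Q_{\mathrm T}^\sigma=\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}[g(s')]\le2Lc.$$

By (3), $\tilde Q_{\mathrm T}^{\pi_{\mathrm T}}-\tilde Q_{\mathrm T}^\sigma\le4Lc\le B$. Together with (5), this proves (6). □

## C Why the Two Conventions Are Needed

Both examples have actions $\{0,1\}$, reward $r_{\mathrm T}(s,a)=a$, $\gamma=0.99$, $c=1$, and a single source with $r_1=r_{\mathrm T}$. All states are absorbing. The source and the TRAM policy therefore always play action $1$, and $Q_{\mathrm T}^{\pi_{\mathrm T}}(s,a)=a+99$.

**Omitting the factor $1/(1-\gamma)$.** Take one state $s$ and $\rho_{\mathrm T}(d)=2d(s,1)$. On probability distributions this has $L=1$ and $K=2$. The objective $\langle d,r_{\mathrm T}\rangle-c\rho_{\mathrm T}(d)$ equals $-d(s,1)$, so its unique maximizer always plays action $0$. That policy has adjusted value $a$, while $\tilde Q_{\mathrm T}^{\pi_{\mathrm T}}(s,a)=a+97$. The left side of (1) is $97$ and the right side is $6$.

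**Acting arbitrarily at unvisited states.** Take two states, with $\mu_0$ concentrated on the first, and let $\rho_{\mathrm T}=0$. The policy that plays $1$ in the first state and $0$ in the second solves (7). At the second state, the left side of (1) is $99$ and the right side is $0$.

In both examples TRAM does better than the nominal optimum, so the one-sided bound (5) still holds.
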